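# A Sharp Dimension Theory of Singular Vulnerable Mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness curve of a classifier records the data mass that can be driven to the decision boundary within a given budget. Huang (2026) describes its growth by power laws valid at almost every budget. Such laws are necessarily linear, so mass that grows at any other order sits on a null set of budgets. This paper determines how small that set can be. Consider smooth data of dimension $m\ge3$, Euclidean perturbations, and a curve whose almost-everywhere derivative is bounded. Every set of budgets carrying nonatomic mass then has Hausdorff dimension at least $2/m$ and packing dimension at least $m/(2m-2)$. Both bounds are attained on every data manifold, as are their analogues for derivatives in $L^q$, $q>2$. For $m\le2$, no null set carries such mass. Above the Hölder exponent $m/(2m-2)$, every increasing profile with slope bounded below is exactly a rescaled piece of a robustness curve. At that exponent this fails.

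**Keywords:** adversarial robustness, robustness curves, data manifold geometry, semiconcave functions, singular measures

## 1. Introduction

A robustness curve shows how much of the data becomes vulnerable as the perturbation budget increases. It is the distribution function of the distance from a random sample to the decision boundary. A theory of vulnerable mass should therefore say which distribution functions can arise in this way.

Huang (2026) approaches this question through escape components on an $m$-dimensional data manifold. A component with base dimension $d$ and transverse rise order $\beta$ contributes mass comparable to $t^{(m-d)/\beta}$ when the budget grows from $\delta$ to $\delta+t$. This law holds at almost every active budget. Under further uniformity assumptions, the mass of an interval is recovered by integrating the resulting spectrum of exponents.

A classical differentiation argument shows that this spectrum can contain only the exponent $1$. Other exponents can be seen only by weighting budgets according to the data mass they carry, which brings in the singular part of the curve. We show that the singular part is constrained by the regular part. Placing nearby data at slightly different stationary distances from the boundary requires a transition region between them, and that region produces regular growth.

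*Contributions and scope.* Suppose the almost-everywhere derivative of the curve lies in $L^q$, where $2<q\le\infty$. For $m\ge3$, put

$$
\kappa:=1-\frac2q,\qquad
\gamma_H:=\Bigl(1+\frac{m-2}{2\kappa}\Bigr)^{-1},\qquad
\gamma_P:=\Bigl(1+\frac{m-2}{m\kappa}\Bigr)^{-1}.
$$

For $q=\infty$, these two exponents equal $2/m$ and $\gamma_*:=m/(2m-2)$.

Theorem 8 proves that singular continuous mass has Hausdorff dimension at least $\gamma_H$ and packing dimension at least $\gamma_P$, and that it is absent when $m\le2$. No regularity of the decision boundary is assumed. Theorem 11 attains both bounds with nearly all of the data mass. Theorem 12 shows that $\gamma_*$ is the exact Hölder threshold above which the curve can be prescribed. The results concern the Euclidean gauge, and the examples are Lipschitz scores, not finite networks.

*Organization.* Section 2 collects measure-theoretic tools. Section 3 introduces the growth exponents and realizes model fields by classifiers. Section 4 proves the lower bounds, and Section 5 gives the matching constructions. Section 6 discusses consequences and earlier work, and Section 7 closes the paper.

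## 2. Mathematical Preliminaries

This section fixes notation and records two elementary lemmas. The first concerns measures on the line, and the second concerns segments in Euclidean space.

### 2.1 Notation and Standard Tools

Write $|E|$ or $\mathcal L^k(E)$ for Lebesgue measure, $\mathcal H^k$ for Hausdorff measure, and $u_\#\nu$ for a pushforward. Logarithms have base $2$, and $r_j:=2^{-j/m}$. The half-open dyadic interval of length $2^{-k}$ containing $\delta$ is $J_k(\delta)$. For an interval $J$, the closed concentric interval of triple length is $J^*$. The constant $C$ may change from line to line.

A function $u$ on a convex set is *semiconcave with constant* $A$ if $u-A\|\cdot\|^2$ is concave. A real-valued infimum of such functions has the same property. We also use the following standard results.

- For Lipschitz $u$, the pushforward of Lebesgue measure on $\{\nabla u\ne0\}$ is absolutely continuous. This follows from the coarea formula (Federer, 1969, Sec. 3.2).
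- If $\zeta\perp\sigma$ are finite measures on $\mathbb R$, then $\zeta([\delta-t,\delta+t])/\sigma([\delta-t,\delta+t])\to0$ as $t\downarrow0$, for $\sigma$-a.e. $\delta$ (Federer, 1969, Sec. 2.9).
- The lower and upper *local dimensions* of a finite measure $\eta$ are the lower and upper limits of $\log\eta([\delta-t,\delta+t])/\log t$. If the lower one is at least $s$ on a Borel set $E$ with $\eta(E)>0$, then $\dim_HE\ge s$. The same statement holds for the upper one and $\dim_PE$ (Falconer, 1997, Prop. 2.3).
- A continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. This is the Schauder–Tychonoff theorem.

### 2.2 Typical Scales and Short Segments

**Lemma 1 (Typical dyadic scales).** *Let $\eta$ be a probability measure and $\zeta$ a finite measure on $\mathbb R$. For $\eta$-a.e. $\delta$ and all large $k$, the intervals $J_k=J_k(\delta)$ satisfy:*

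(i) $\zeta(J_k^*)\le k^2\eta(J_k)$;

(ii) $\eta(J_k)\ge k^{-3}2^{l-k}\eta(J_l)$ *for* $1\le l\le k$;

(iii) $\eta(J_k\cap[\delta,\infty))\ge k^{-2}\eta(J_k)$.

*Proof.* Fix $k$. The intervals violating (i) have total mass at most $4\zeta(\mathbb R)k^{-2}$. A dyadic interval $J$ of length $2^{-l}$ has $2^{k-l}$ dyadic subintervals of length $2^{-k}$, so those violating (ii) for this $l$ have mass at most $k^{-3}\eta(J)$. Inside a dyadic interval $J$ of length $2^{-k}$, condition (iii) fails on a terminal subinterval of mass at most $k^{-2}\eta(J)$. Each exceptional set thus has mass $O(k^{-2})$, and the Borel–Cantelli lemma applies. ∎

Call $(y,z)\in\mathbb R^m\times\mathbb R^m$ an *$r$-pair* if $\|y-z\|\le r$.

**Lemma 2 (Segment averaging).** *Let $G\subset\mathbb R^m$ be a bounded Borel set, and let $\ell>0$.*

(i) *The $r$-pairs with $\mathcal H^1([y,z]\cap G)\ge\ell$ have measure at most $Cr^{m+1}|G|/\ell$.*

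(ii) *For fixed $y$, the points $z$ with $\|y-z\|\le r$ and $\mathcal H^1([\frac{y+z}2,z]\cap G)\ge\ell$ have measure at most $Cr|G|/\ell$.*

(iii) *As $r\downarrow0$, the $r$-pairs in $G\times G$ have measure $(|G|+o(1))|\mathbb B_r^m|$. For fixed $\varepsilon>0$, those among them with $\mathcal H^1([y,z]\setminus G)\ge\varepsilon r$ have measure $o(r^m)$.*

*Proof.* Write $z=y+\xi$. Then

$$
\mathcal H^1([y,z]\cap G)\le r\int_0^1\mathbf 1_G(y+s\xi)\,ds .
$$

Integration in $y$ and $\xi$, followed by Markov's inequality, gives (i). For (ii), restrict to $s\ge1/2$ and use $\int\mathbf 1_G(y+s\xi)\,d\xi\le2^m|G|$. For (iii), use $\sup_{\|\xi\|\le r}|G\setminus(G-\xi)|\to0$, and integrate the displayed bound for the complement of $G$ over $y\in G$ and $\|\xi\|\le r$. ∎

## 3. Robustness Curves and Their Exponents

The escape-energy field pushes the data measure onto the budget axis. We first identify the part of this measure that can grow nonlinearly, and then describe a class of fields that classifiers realize.

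### 3.1 Reference Setting and Spectral Collapse

The following specialization of the setting of Huang (2026) is in force throughout.

**Assumption 1 (Smooth data and Euclidean escape).** The set $\mathcal M\subset\mathbb R^n$ is a compact smooth submanifold without boundary, of dimension $1\le m<n$. The probability measure $\mu$ has a smooth positive density on $\mathcal M$. A *score* is a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ whose zero set is nonempty and equals the boundary of $\Omega=\{f>0\}$. The gauge is Euclidean and all paths to the boundary are admissible, so the escape-energy field is $\phi(x)=\operatorname{dist}(x,\partial\Omega)$.

Set

$$
\eta:=\phi_\#\mu,\qquad V(\delta):=\mu(\phi\le\delta),\qquad \Delta_\delta(t):=V(\delta+t)-V(\delta).
$$

The measure $\eta$ is the sum of an absolutely continuous part $\eta_{\rm ac}=V'\mathcal L^1$, an atomic part, and a singular continuous part $\eta_{\rm sc}$.

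**Proposition 3 (Collapse at almost every budget).** *Let $\zeta$ be a finite measure on $\mathbb R$, and let $0<\gamma\ne1$. The set of $\delta$ at which $\zeta((\delta,\delta+t])\asymp t^\gamma$ as $t\downarrow0$ is Lebesgue null, even when the constants depend on $\delta$.*

*Proof.* The case $\gamma<1$ follows from Lebesgue's differentiation theorem. Let $\gamma>1$. For an integer $B\ge1$, let $E_B$ be the Borel set on which

$$
B^{-1}t^\gamma\le\zeta((\delta,\delta+t])\le Bt^\gamma\qquad(0<t<1/B).
$$

Suppose that $\delta\in E_B$ is a density point, and fix $N$. For small $t$, each of the $N$ equal subintervals of $[\delta,\delta+t]$ meets $E_B$. Hence $(\delta,\delta+t]$ is covered by $N+1$ intervals $(\delta_i,\delta_i+2t/N]$ with $\delta_i\in E_B$. This gives $B^{-1}\le B(N+1)(2/N)^\gamma$, which is false for large $N$. Thus $|E_B|=0$. ∎

Apply Proposition 3 to the law of $\phi$ on each of the countably many escape components. It shows that Huang's active exponent spectrum is contained in $\{1\}$ at almost every budget. We therefore study exponents at $\eta$-typical budgets.

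**Definition 4 (Growth exponents).** The lower and upper growth exponents at $\delta$ are

$$
\underline\gamma(\delta):=\liminf_{t\downarrow0}\frac{\log\Delta_\delta(t)}{\log t},\qquad
\overline\gamma(\delta):=\limsup_{t\downarrow0}\frac{\log\Delta_\delta(t)}{\log t}.
$$

At $\eta$-a.e. point that is not an atom, Lemma 1 with $\zeta=\eta$ gives, for large $k$,

$$
k^{-2}\eta(J_k)\le\Delta_\delta(2^{-k})\le\eta([\delta-2^{-k},\delta+2^{-k}])\le k^2\eta(J_k).
$$

At such points, the growth exponents equal the local dimensions of $\eta$. They also equal the lower and upper limits of $-k^{-1}\log\eta(J_k)$.

### 3.2 Realization by Scores

**Lemma 5 (Realization of model fields).** *For every $\varepsilon\in(0,1)$ there is $a>0$ with the following property. Let $u:\mathbb R^m\to(-\infty,2]$ be semiconcave and equal to $2$ outside $[-a,1+a]^m$. Then there are $\delta_0,h>0$ and a $1$-Lipschitz score, positive on $\mathcal M$, such that $\phi=\delta_0+hU$, where $U\le2$ and*

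$$
U_\#\mu=(1-\varepsilon)\,u_\#\mathcal L^m\quad\text{on }(-\infty,2).
$$

*Proof.* Choose $a$ with $(1-\varepsilon)(1+4a)^m<1$. Near each point of $\mathcal M$ there is a smooth chart in which $\mu$ is Lebesgue measure, obtained by replacing one coordinate with a primitive of the density. Finitely many disjoint open pieces of such charts cover all but an arbitrarily small part of $\mu$. Fill them with a common fine grid and shrink the cubes. This yields disjoint closed cubes of equal mass and of total mass $(1-\varepsilon)(1+4a)^m$.

Identify each cube with $[-2a,1+2a]^m$, put $U=u$ there, and put $U=2$ elsewhere. Then $U$ is Lipschitz and has the stated law. By semiconcavity and compactness, there are uniformly bounded vectors $p_x\in T_x\mathcal M$ such that

$$
U(y)\le U(x)+p_x\cdot(y-x)+C\|y-x\|^2\qquad(x,y\in\mathcal M).
$$

There is also $R>0$ such that $|\mathbf n_x\cdot(y-x)|\le\|y-x\|^2/(2R)$ for every unit normal $\mathbf n_x$ at $x$.

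Fix $\delta_0\in(0,R)$. For small $h$, put $\varphi=\delta_0+hU>0$, choose a unit normal at each $x$, and set

$$
z_x:=x+\varphi(x)\Bigl(-hp_x+\sqrt{1-h^2\|p_x\|^2}\,\mathbf n_x\Bigr).
$$

Then $\|z_x-x\|=\varphi(x)$. For $y\in\mathcal M$, expansion gives

$$
\begin{aligned}
\|y-z_x\|^2&\ge\varphi(x)^2+2h\varphi(x)\,p_x\cdot(y-x)+\bigl(1-\varphi(x)/R\bigr)\|y-x\|^2,\\
\varphi(y)^2&\le\varphi(x)^2+2h\varphi(x)\,p_x\cdot(y-x)+Ch\|y-x\|^2 .
\end{aligned}
$$

Hence $\|y-z_x\|\ge\varphi(y)$ for all $x,y$ once $h$ is small.

Define $f(z):=\max_{y\in\mathcal M}(\varphi(y)-\|z-y\|)$. The set $\Omega$ is the union of the open balls with centers $y$ and radii $\varphi(y)$. Every zero of $f$ lies on one of their boundary spheres, so $\{f=0\}=\partial\Omega$. Since $f(z_x)=0$, we obtain $\operatorname{dist}(x,\partial\Omega)=\varphi(x)$. ∎

The score used here is the ambient extension of Huang (2026, Sec. 5.1), before its positive part is taken.

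## 4. Lower Bounds on the Energy Axis

Singular mass comes from points at which $\phi$ is stationary along $\mathcal M$. Between two such points, an oscillation of size $T$ requires a nonstationary stretch of length at least $\sqrt T$, up to a constant. Averaging this observation over pairs gives all the lower bounds.

### 4.1 Stationary Pairs and Compensation

Fix an open interval $I\subset(0,\infty)$. Cover $\phi^{-1}(I)$ by countably many charts $\chi:O\to\mathcal M$, where $O$ is an open ball, $\chi$ extends to a chart around $\overline O$, and $\phi(\chi(\overline O))\subset I$. We work in one such chart, and constants may depend on it.

The function $u:=\phi\circ\chi$ is the infimum of the functions $\|\chi(\cdot)-z\|$, $z\in\partial\Omega$. Their Hessians are uniformly bounded because $u$ is bounded away from zero. After dilating the chart, we may assume that $u$ is semiconcave with constant $1/2$.

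Let $K$ be the set where $u$ is differentiable with zero gradient. The lower bound on the data density and the coarea formula give, for Borel sets $E$,

$$
|u^{-1}(E)|\le C\eta(E),\qquad |u^{-1}(E)\setminus K|\le C\eta_{\rm ac}(E).\tag{1}
$$

For $y,z\in K$, define

$$
\omega(y,z):=\max_{[y,z]}u-\min_{[y,z]}u,\qquad L(y,z):=\mathcal H^1([y,z]\setminus K).
$$

For a dyadic interval $J$ of length $T$, let $\mathcal P(r,J)$ be the set of $r$-pairs in $K\times K$ with $u(y)\in J$ and $T/2<\omega(y,z)\le T$.

**Lemma 6 (Stationary pair bound).** *For distinct $y,z\in K$, the derivative of $u$ along $[y,z]$ has absolute value at most $L(y,z)$ almost everywhere, and $\omega\le L^2$. The set $\mathcal P(r,J)$ is empty unless $T<2r^2$, and*

$$
|\mathcal P(r,J)|\le C\min\{r^m,\eta(J^*)\}\,\frac r{\sqrt T}\,\eta_{\rm ac}(J^*).\tag{2}
$$

*Proof.* Let $g$ be the restriction of $u$ to the segment, parametrized by arc length. Then $g'(s)-s$ is nonincreasing where it is defined, and $g'=0$ at points of $K$. Both endpoints lie in $K$, so each point is within distance $L$ of the part of $K$ on its left, and of the part on its right. Thus $|g'|\le L$. Integrating over the complement of $K$ gives $\omega\le L^2$. Since $L\le r$ for an $r$-pair, the emptiness claim follows.

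Let $(y,z)\in\mathcal P(r,J)$ and put $G:=u^{-1}(J^*)\setminus K$. The whole segment is mapped into $J^*$, so it meets $G$ in length at least $\sqrt{T/2}$. Lemma 2(i) and (1) give (2) with the factor $r^m$.

One half of the segment meets $G$ in length at least $\sqrt T/3$. Fix the opposite endpoint, which lies in $u^{-1}(J^*)$, and apply Lemma 2(ii). Integrating over that endpoint and using (1) gives (2) with the factor $\eta(J^*)$. ∎

**Proposition 7 (Compensation law).** *For $\eta_{\rm sc}$-a.e. $\delta\in I$ and every sufficiently large $j$, there is $k\ge2j/m-1$ such that $J=J_k(\delta)$ satisfies*

$$
\eta_{\rm ac}(J^*)\ge k^{-3}\,\frac{2^{-k/2}}{r_j}\,\max\{r_j^m,\eta(J^*)\}.\tag{3}
$$

*Proof.* Fix a large $j$. If a dyadic interval $J$ of length $2^{-k}$ violates (3), then (2) gives

$$
|\mathcal P(r_j,J)|\le Ck^{-3}r_j^m\eta(J^*).
$$

Call the pairs in these sets deficient. Summing over $J$ and over $k\ge2j/m-1$, the deficient pairs have measure at most $Cj^{-2}r_j^m$. By Markov's inequality and the Borel–Cantelli lemma, for a.e. $y$ and all large $j$, the points $z$ with $(y,z)$ deficient fill less than half of the ball $\mathbb B^m_{r_j}(y)$.

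Suppose also that $y\in K$ is a density point of $K$ and that $u(y)$ is not an atom of $\eta$. Then $|u^{-1}(u(y))|=0$. For large $j$, the points $z\in K$ with $\omega(y,z)>0$ therefore fill more than half of the ball. One of these pairs is not deficient, which gives (3) at $\delta=u(y)$.

The measure $\eta_{\rm sc}$ is carried by a Lebesgue null set containing no atoms of $\eta$. By (1), almost all of its preimage lies in $K$. The claim follows by taking all charts. ∎

Proposition 7 requires no hypothesis on $V'$. It says that singular continuous mass is accompanied by a definite amount of regular mass at arbitrarily small scales.

### 4.2 Exponent Barriers

**Theorem 8 (Dimension barriers).** *Suppose that $V'\in L^q(I)$, where $2<q\le\infty$.*

(i) *If $m\ge3$, then $\underline\gamma\ge\gamma_H$ and $\overline\gamma\ge\gamma_P$ at $\eta_{\rm sc}$-a.e. point of $I$. Every Borel set $E\subset I$ with $\eta_{\rm sc}(E)>0$ satisfies*

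$$
\dim_HE\ge\gamma_H,\qquad\dim_PE\ge\gamma_P .
$$

(ii) *If $m\le2$, then $\eta_{\rm sc}(I)=0$.*

*Proof.* (i) Fix an $\eta_{\rm sc}$-typical $\delta\in I$, and write

$$
n_k:=-\log\eta(J_k(\delta)),\qquad D_k:=k-n_k .
$$

The sequence $n_k$ is nonnegative and nondecreasing. For large $k$, Lemma 1(ii) gives

$$
D_l\le D_k+3\log k\quad(1\le l\le k),\qquad\text{and hence}\qquad D_k\ge-O(\log k).\tag{4}
$$

Hölder's inequality and Lemma 1(i), with $\zeta=(V')^q\mathbf 1_I\mathcal L^1$, give

$$
\eta_{\rm ac}(J_k^*)\le Ck\,2^{-k+D_k/q}.
$$

For $q=\infty$ this bound is immediate. Insert it into (3). For each large $j$, the corresponding $k$ satisfies

$$
\min\{j,n_k\}\ge\frac jm+\frac{n_k+\kappa D_k}2-O(\log k).
$$

Equivalently,

$$
n_k-\kappa D_k\ge\frac{2j}m-O(\log k),\qquad
n_k+\kappa D_k\le(m-1)\frac{2j}m+O(\log k).\tag{5}
$$

Since $n_k+\kappa D_k\ge\kappa k$ and $k\ge2j/m-1$, we have $k\asymp j$.

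Eliminating $j$ from (5) gives $m\kappa D_k\le(m-2)n_k+O(\log k)$. Thus $k\le n_k/\gamma_P+O(\log k)$ along an unbounded sequence, and $\overline\gamma(\delta)\ge\gamma_P$.

For the lower exponent, fix $\varepsilon>0$ and let $l$ be any large integer. Apply (5) with

$$
j:=\Bigl\lceil\frac m2(n_l+\varepsilon l)\Bigr\rceil .
$$

By (4), $n_l=O(l)$, so $k\asymp j\asymp l$. The first inequality in (5), together with (4), gives $n_k\ge n_l+\varepsilon l-O(\log l)>n_l$. Hence $k>l$. Subtracting the two inequalities in (5) and using (4) yields

$$
\kappa D_l\le\kappa D_k+O(\log l)\le\frac{m-2}m\,j+O(\log l)=\frac{m-2}2(n_l+\varepsilon l)+O(\log l).
$$

Therefore $l\le n_l/\gamma_H+\frac{m-2}{2\kappa}\varepsilon l+O(\log l)$. Letting $l\to\infty$ and then $\varepsilon\downarrow0$ gives $\underline\gamma(\delta)\ge\gamma_H$. The bounds for $E$ follow from the local dimension principle of Section 2.1.

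(ii) Let $K_0$ be the set of $y\in K$ for which $u(y)$ is not an atom. It suffices to prove that $|K_0|=0$. Put $\theta=1/q$, so that $\kappa=1-2\theta>0$. For small $r$, every $J$ with $\mathcal P(r,J)\ne\varnothing$ has $J^*\subset I$, and (2) gives

$$
|\mathcal P(r,J)|\le Cr^{1+m\theta}\,T^{\kappa/2}\,\eta(J^*)^{1-\theta}\,\|V'\|_{L^q(J^*)} .
$$

Sum over $J$ by Hölder's inequality, and then over dyadic $T<2\varepsilon^2r^2$. The $r$-pairs with $0<\omega\le\varepsilon^2r^2$ have measure at most

$$
C\varepsilon^\kappa r^{2+(m-2)\theta}\le C\varepsilon^\kappa r^m .
$$

Within $K_0\times K_0$, the pairs with $\omega=0$ form a null set. The $r$-pairs there with $\omega>\varepsilon^2r^2$ have $L>\varepsilon r$, and so have measure $o(r^m)$ by Lemma 2(iii). The same lemma now gives $|K_0|\le C\varepsilon^\kappa$. Let $\varepsilon\downarrow0$. ∎

The packing barrier is read at the scales supplied by Proposition 7. Between those scales, mass may concentrate further, and the Hausdorff barrier limits this additional concentration.

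### 4.3 The Critical Exponent

Theorem 8 allows subpolynomial losses. At the exponent $\gamma_*$, a further obstruction appears when different spatial scales are added together.

**Proposition 9 (Critical exclusion).** *Let $m\ge3$ and $V'\in L^\infty(I)$. Suppose that a compact set $E\subset I$ can be covered by $CT^{-\gamma_*}$ intervals of length $T$, for every $T\in(0,1]$. Then $\eta_{\rm sc}(E)=0$.*

*Proof.* Let $\sigma$ be the restriction of $\eta_{\rm sc}$ to $E$, and suppose that $\sigma\ne0$. In some chart, the set $K_0$ of $y\in K$ such that $u(y)$ lies in $E$ and is not an atom has positive measure. Since $|E|=0$, (1) gives $|K_0\cap u^{-1}(S)|\le C\sigma(S)$ for Borel sets $S$.

For some $c_1>0$ and all small $r$, the $r$-pairs in $K_0\times K_0$ have measure at least $4c_1r^m$. We remove three families, choosing constants $B_1,B_2,B_3$ successively so that each family has measure at most $c_1r^m$.

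First remove the pairs with $\omega>T_0:=B_1r^{2m-2}$. By (2), their measure is at most

$$
C\sum_{T>T_0\ \text{dyadic}}T^{-\gamma_*}r^{m+1}\sqrt T\le CB_1^{-1/(2m-2)}r^m .
$$

Next remove those with $\omega\le T_0$ and $L>B_2r^{m-1}$. Their segments are mapped into the $T_0$-neighborhood of $E$, which has length at most $CT_0^{1-\gamma_*}=CB_1^{1-\gamma_*}r^{m-2}$. By (1) and Lemma 2(i), these pairs have measure at most $CB_1^{1-\gamma_*}B_2^{-1}r^m$.

Finally remove the pairs for which the interval between $u(y)$ and $u(z)$ has $\sigma$-mass less than $r^m/B_3$. For fixed $y$, the possible values $u(z)$ lie in a set of $\sigma$-mass at most $2r^m/B_3$. These pairs therefore have measure at most $Cr^m/B_3$.

The remaining set $\mathcal G_r$ has measure at least $c_1r^m$. Let $\psi\ge0$ be a mollification of $\sigma$. Along the segment of a pair in $\mathcal G_r$, with unit direction $e$, Lemma 6 gives $|\partial_eu|\le B_2r^{m-1}$ almost everywhere. The chain rule and the averaging in Lemma 2(i) give

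$$
r^{-2m}\iint_{\mathcal G_r}\Bigl|\int_{u(y)}^{u(z)}\psi\Bigr|\,dy\,dz
\le C\int_{\mathbb S^{m-1}}\int_{O\setminus K}\psi(u)\,\frac{|\partial_eu|}{r^{m-1}}\,
\mathbf 1_{\{|\partial_eu|\le B_2r^{m-1}\}}\,dx\,de .
$$

Sum this over any $N$ distinct small radii $r_j$. For every $p\ge0$, the geometric sum $\sum_jp\,r_j^{1-m}\mathbf 1_{\{p\le B_2r_j^{m-1}\}}$ is at most $CB_2$. By (1), the summed right side is at most

$$
CB_2\int_I\psi\,V'\le CB_2\|V'\|_{L^\infty(I)} .
$$

As the mollification scale tends to zero, the summed left side has lower limit at least $Nc_1/B_3$, by Fatou's lemma and the absence of atoms in $\sigma$. This is impossible for large $N$. ∎

## 5. Realized Singular Growth

The constructions reverse the preceding argument. Most of the data is placed on a Cantor set of positive volume, where the field has a prescribed law. Pieces of size $r$ are separated by trenches of depth about $T$ and width proportional to $\sqrt T$. In Sections 5.1 and 5.2, $m\ge3$.

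### 5.1 Fields with a Prescribed Law

For $0<c\le1/2$, let $\mathcal N_c$ be the set of nonatomic measures $\nu$ on $[0,1]$ with total mass in $[1/2,1]$ and $\nu\ge c\mathcal L^1$. Let $\varpi_\nu(T)$ be the largest $\nu$-mass of an interval of length $T$. A *schedule* is a nonincreasing sequence $\tau=(\tau_j)_{j\ge0}$ in $(0,1]$. Its cost is

$$
\mathcal S_q(\nu,\tau):=\sum_{j\ge0}\frac{\sqrt{\tau_j}}{r_j}\Bigl(\frac{\varpi_\nu(\tau_j)+r_j^m}{\tau_j}\Bigr)^{1-1/q}.
$$

Since $\varpi_\nu(\tau_j)\ge c\tau_j$, finite cost implies $\sum_j\sqrt{\tau_j}/r_j<\infty$.

**Proposition 10 (Prescribed law with small remainder).** *Fix $c$, an exponent $2<q\le\infty$, and a schedule with $\sum_j\sqrt{\tau_j}/r_j<\infty$. There are $C,\lambda_0>0$ such that, for $0<\lambda\le\lambda_0$, each $\nu\in\mathcal N_c$ has an associated semiconcave function $u_\nu:\mathbb R^m\to(-\infty,2]$ with the following properties.*

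(i) *$u_\nu=2$ outside $[-C\lambda,1+C\lambda]^m$.*

(ii) *On $(-\infty,2)$, one has $(u_\nu)_\#\mathcal L^m=\nu+g_\nu\mathcal L^1$, where $g_\nu\ge0$ and $\|g_\nu\|_q\le C\lambda\,\mathcal S_q(\nu,\tau)$.*

(iii) *If $\nu_i\to\nu$ weakly in $\mathcal N_c$, then $u_{\nu_i}\to u_\nu$ pointwise.*

*Proof.* All constants are independent of $\nu$ and $\lambda$.

*Step 1: intervals and boxes.* Repeatedly bisect $[0,1]$ into intervals of equal $\nu$-mass. This gives intervals $I_\alpha=[s_\alpha,e_\alpha]$ indexed by binary words. Write $j$ for the length of $\alpha$, write $\hat\alpha$ for its parent, and write $\beta\preceq\alpha$ when $\beta$ is a prefix of $\alpha$. Give the empty word a formal parent, with interval $[0,2]$ and box $\mathbb R^m$. Then $|I_{\hat\alpha}|\le2r_j^m/c$. Define

$$
T_\alpha:=\tau_j+32m|I_{\hat\alpha}|,\qquad
a_\alpha:=\lambda r_j^{m-1}\sqrt{T_\alpha},\qquad
M_\alpha:=\nu(I_\alpha)+\sum_{\beta\succeq\alpha}a_\beta .
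$$

The numbers $T_\alpha$ agree for siblings and are nonincreasing along branches. Moreover, $M_\alpha=a_\alpha+M_{\alpha0}+M_{\alpha1}$, and

$$
2^jM_\alpha=\nu([0,1])+\lambda\sum_{i\ge j}\frac{\sqrt{\tau_i}}{r_i}+O\bigl(\lambda r_j^{m/2-1}\bigr).
$$

For small $\lambda$, it follows that $1/2\le2^jM_\alpha\le1+C\lambda\le2$ and $M_{\alpha0}/M_{\alpha1}=1+O(\lambda r_j^{m/2-1})$.

Start with $Q_\varnothing=[0,M_\varnothing^{1/m}]^m$. Given a box $Q_\alpha$ of volume $M_\alpha$, let $Q_\alpha^-$ be its concentric homothetic copy of volume $M_\alpha-a_\alpha$. Cut $Q_\alpha^-$ perpendicular to coordinate $1+(j\bmod m)$ into closed boxes $Q_{\alpha0},Q_{\alpha1}$ of volumes $M_{\alpha0},M_{\alpha1}$.

Along any branch, the deviations of the homothety ratios from $1$ and of the cutting ratios from $1/2$ sum to $O(\lambda)$. Hence every side of $Q_\alpha$ has length in $[r_j/4,4r_j]$ when $\lambda$ is small. For a face $F$ of $Q_\alpha$, let $w_F$ be its distance from the corresponding face of $Q_\alpha^-$. The inequalities $x/m\le1-(1-x)^{1/m}\le x$ give

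$$
c_0\lambda\sqrt{T_\alpha}\le w_F\le4\lambda\sqrt{T_\alpha},\qquad c_0:=\frac1{16m}.\tag{6}
$$

Let $Z:=\bigcap_j\bigcup_{|\alpha|=j}Q_\alpha$. The inner boxes of one generation are disjoint, so each $y\in Z$ has a unique infinite address. Let $\pi(y)$ be the common point of the intervals along that address. Since $|Z\cap Q_\alpha|=\nu(I_\alpha)$, the map $\pi$ pushes Lebesgue measure on $Z$ to $\nu$.

*Step 2: trenches.* Let $H(s)=|s|$ for $|s|\ge1$ and $H(s)=(1+s^2)/2$ otherwise. Put

$$
\Gamma(\xi_1,\xi_2):=\tfrac12\bigl(\xi_1+\xi_2+H(\xi_1-\xi_2)\bigr).
$$

This function is convex, $C^{1,1}$, and nondecreasing in each variable. It is at least $\max\{\xi_1,\xi_2\}$, with equality when $|\xi_1-\xi_2|\ge1$.

Faces are always taken together with their boxes. For a face $F$ of $Q_\alpha$, let $x_F$ be its center, and let $d_F$ be the signed distance from its hyperplane, positive on the side of $Q_\alpha$. With $\rho_\alpha=\operatorname{diam}Q_\alpha$, define

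$$
v_F(x):=s_\alpha+T_\alpha\,\Gamma\Bigl(\frac{3d_F(x)}{w_F}-3,\ \frac{\|x-x_F\|^2}{\rho_\alpha^2}-2\Bigr)
+\frac{4\operatorname{dist}(x,Q_\alpha)^2}{c_0^2\lambda^2}.
$$

This function is convex, and its minimum is $v_F(x_F)=s_\alpha-2T_\alpha$.

Where the two arguments of $\Gamma$ differ by at most $1$, one has $\|x-x_F\|\le3\rho_\alpha^2/w_F$, so both arguments have gradient at most $6/w_F$. Elsewhere $H''=0$. Since $w_F\le\rho_\alpha$, (6) shows that the Hessian of $v_F$ is bounded by $C\lambda^{-2}$. Thus

$$
u=u_\nu:=\min\{2,\inf_Fv_F\}
$$

is bounded and semiconcave with constant $C\lambda^{-2}$. These two bounds on all of $\mathbb R^m$ also make it $C\lambda^{-1}$-Lipschitz.

We need two comparisons. A point of the collar $Q_\alpha\setminus Q_\alpha^-$ has $d_F\le w_F$ for some face $F$. Since $\Gamma(0,-1)=0$,

$$
u\le s_\alpha\quad\text{on }Q_\alpha\setminus Q_\alpha^- .\tag{7}
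$$

Also, for a face $F$ of $Q_\alpha$ and $\beta\preceq\alpha$,

$$
\operatorname{dist}(x,Q_\alpha)\ge c_0\lambda\sqrt{T_\beta}
\quad\Longrightarrow\quad
v_F(x)\ge s_\alpha-2T_\alpha+4T_\beta\ge e_{\hat\beta}+T_\beta .\tag{8}
$$

Taking $\beta=\varnothing$ proves (i).

*Step 3: values on $Z$.* Let $y\in Z$, and let $F$ be a face of $Q_\alpha$. If the address of $y$ extends $\alpha$, then $y\in Q_{\alpha'}^-$ for a child $\alpha'$, and $d_F(y)\ge w_F+c_0\lambda\sqrt{T_{\alpha'}}$. By (6),

$$
v_F(y)\ge s_\alpha+\tfrac34c_0\sqrt{T_\alpha T_{\alpha'}}\ge s_\alpha+\tfrac34c_0T_{\alpha'}\ge e_\alpha\ge\pi(y).
$$

Otherwise $y\in Q_{\beta'}^-$, where $\beta'$ is the sibling of some $\beta\preceq\alpha$. Then (6) and (8) give $v_F(y)\ge e_{\hat\beta}\ge\pi(y)$. Hence $u(y)\ge\pi(y)$.

The collars along the address of $y$ converge to $y$, so (7) and continuity give the reverse inequality. Thus $u=\pi$ on $Z$, which contributes the measure $\nu$ in (ii). Every point of $Q_\alpha$ lies in $Z$ or in the collar of some $\beta\succeq\alpha$, so we also obtain

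$$
u\le e_\alpha\quad\text{on }Q_\alpha .\tag{9}
$$

This holds for the formal parent as well.

*Step 4: values outside $Z$.* Fix $x\notin Z$, and let $F$ be a face of $Q_\alpha$ with $x\notin Q_{\hat\alpha}$. Let $\beta$ be the shortest prefix of $\hat\alpha$ with $x\notin Q_\beta$. Then $x\in Q_{\hat\beta}$ and $Q_\alpha\subset Q_\beta^-$. By (6), (8), and (9),

$$
v_F(x)\ge u(x)+T_\beta .
$$

The point $x$ lies in only finitely many boxes, so only finitely many words $\beta$ occur. Consequently, if $u(x)<2$, the infimum is attained at one of the finitely many faces with $x\in Q_{\hat\alpha}$. For that face, (9) gives

$$
v_F(x)=u(x)\le e_{\hat\alpha}\le s_\alpha+T_\alpha .
$$

The law of $u$ on $\{u<2\}\setminus Z$ is therefore at most the sum of the laws of the functions $v_F$ on the sets $\{v_F\le s_\alpha+T_\alpha\}$.

To estimate one such law, put $W(t):=|\{v_F\le s_\alpha-2T_\alpha+t\}|$ for $0<t\le3T_\alpha$. On this sublevel set, the two arguments of $\Gamma$ and the distance term give

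$$
\|x-x_F\|\le\rho_\alpha\sqrt{t/T_\alpha},\qquad |d_F(x)|\le C\lambda\sqrt{T_\alpha}.
$$

Since $m\ge3$,

$$
W(t)\le C\lambda\sqrt{T_\alpha}\,r_j^{m-1}(t/T_\alpha)^{(m-1)/2}\le C\lambda r_j^{m-1}\,t/\sqrt{T_\alpha}.
$$

Convexity of $v_F$ makes $W(t)/t^m$ nonincreasing. Thus $W$ is locally Lipschitz with $W'\le mW/t$, and $W(0+)=0$. The remainder in (ii) is therefore absolutely continuous, with

$$
g_\nu\le C\lambda\sum_\alpha\frac{r_j^{m-1}}{\sqrt{T_\alpha}}\,\mathbf 1_{[s_\alpha-2T_\alpha,\ s_\alpha+T_\alpha]} .\tag{10}
$$

*Step 5: summation.* For $j,l\ge0$, let $N_{j,l}$ be the sum of the indicators in (10) over words of length $j$ with $2^l\tau_j\le T_\alpha<2^{l+1}\tau_j$. Then $\|N_{j,l}\|_1\le6\cdot2^{j+l}\tau_j$. The words contributing at a given point have their endpoints $s_\alpha$ in an interval of length $6\cdot2^l\tau_j$.

For $l=0$, successive endpoints are separated by $\nu$-mass at least $2^{-j-1}$, so $N_{j,0}\le1+12\cdot2^j\varpi_\nu(\tau_j)$. For $l\ge1$, the distinct parent intervals have disjoint interiors and lengths at least $2^l\tau_j/(64m)$, so $N_{j,l}\le C$. In both cases,

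$$
\|N_{j,l}\|_q\le\|N_{j,l}\|_1^{1/q}\|N_{j,l}\|_\infty^{1-1/q}
\le C2^j(2^l\tau_j)^{1/q}\bigl(\varpi_\nu(\tau_j)+r_j^m\bigr)^{1-1/q}.
$$

Multiply by $\lambda r_j^{m-1}(2^l\tau_j)^{-1/2}$ and sum over $l$ and $j$. The sum over $l$ converges because $q>2$, and (ii) follows.

*Step 6: continuity.* Under weak convergence in $\mathcal N_c$, each endpoint $s_\alpha,e_\alpha$ converges, because the limiting distribution function is continuous and strictly increasing. The series defining $M_\alpha$ have uniformly small tails. Hence each box and each function $v_F$ converges.

Let $u^{(j)}$ be defined like $u$, using only words of length at most $j$. It is pointwise continuous in $\nu$. Outside the boxes of generation $j$, Step 4 gives $u^{(j)}=u$. On such a box $Q_\alpha$,

$$
s_\alpha-C\lambda^{-1}r_j\le u\le u^{(j)}\le s_\alpha+C\lambda^{-2}r_j^2 .
$$

The first inequality uses a point of $Z\cap Q_\alpha$ and the Lipschitz bound. The last uses the Hessian bound for one $v_F$. Thus $u^{(j)}\to u$ uniformly in $x$ and $\nu$, which proves (iii). ∎

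For $q=\infty$, the cost of generation $j$ is $(\varpi_\nu(\tau_j)+r_j^m)/(r_j\sqrt{\tau_j})$. When $V'$ is bounded, (3) bounds the pointwise version of this same quantity up to a logarithmic factor. This agreement is the source of sharpness.

### 5.2 Attainment of Both Barriers

**Theorem 11 (Sharpness).** *Let $m\ge3$, $2<q\le\infty$, and $0<\varepsilon<1/2$. For each of the following conclusions there are a $1$-Lipschitz score, positive on $\mathcal M$, and a compact set $E\subset(0,\infty)$ such that $V'\in L^q(0,\infty)$ and $\eta_{\rm sc}(E)\ge1-2\varepsilon$.*

(i) *For any prescribed $\gamma\in[\gamma_P,1)$, one has $\dim_HE=\dim_PE=\gamma$, and $\underline\gamma=\overline\gamma=\gamma$ at $\eta$-a.e. point of $E$.*

(ii) *One has $\dim_HE=\gamma_H$, and $\underline\gamma=\gamma_H$ at $\eta$-a.e. point of $E$.*

*Proof.* For an infinite set $S\subset\mathbb N$, let $\sigma_S$ be the law of $\sum_{i\in S}\xi_i2^{-i}$, where the $\xi_i$ are independent fair bits. Put $N(k):=\#(S\cap[1,k])$. The measure $\sigma_S$ is nonatomic. Its support $E_S$ is covered by $2^{N(k)}$ closed dyadic intervals of length $2^{-k}$, each of mass $2^{-N(k)}$.

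Take $\nu=(1-\varepsilon)\sigma_S+\varepsilon\mathcal L^1$ on $[0,1]$. Then $\varpi_\nu(2^{-k})\le2^{1-N(k)}$. For a schedule $\tau_j=2^{-k_j}$, the $j$th term of $\mathcal S_q(\nu,\tau)$ is at most $C2^{X_j}$, where

$$
X_j:=\frac jm-\frac{k_j}2+\frac{1+\kappa}2\max\{k_j-N(k_j),\ k_j-j\}.
$$

Suppose that $\sum_j2^{X_j}<\infty$ and $|E_S|=0$. Apply Proposition 10 with small $\lambda$, and then Lemma 5. The resulting curve has $V'\in L^q$. Its singular continuous part is an affine image of $(1-\varepsilon)^2\sigma_S$, supported on $E=\delta_0+hE_S$. It remains to choose $S$ and the schedule.

(i) Choose $S$ with $N(k)=\gamma k+\sqrt k+O(1)$. Let $k_j$ be the least $k\ge0$ with $N(k)=j$. Since $\gamma\ge\gamma_P$ and $k_j\ge j$,

$$
X_j=\frac\kappa2\Bigl(k_j-\frac j{\gamma_P}\Bigr)\le-\frac\kappa2\sqrt j+O(1).
$$

The cost is therefore finite. The set $E_S$ has box dimension $\gamma$, and $\sigma_S$ has local dimension $\gamma$ throughout its support. Hence its Hausdorff and packing dimensions equal $\gamma$. By differentiation of mutually singular measures, $\eta$ also has local dimension $\gamma$ at $\eta$-a.e. point of $E$.

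(ii) Choose $j_1$ so that $(1-2/m)j-2\sqrt j$ is positive and increasing for $j\ge j_1$. Put $j_{i+1}=j_i^2$ and

$$
d_i:=\Bigl\lfloor\frac{(1-2/m)j_i-2\sqrt{j_i}}\kappa\Bigr\rfloor,\qquad
k(i,j):=\Bigl\lceil\frac{2j}m+(1+\kappa)d_i+\sqrt j\Bigr\rceil .
$$

Set $y_i:=k(i,j_{i+1})$ and $x_i:=y_i+d_{i+1}-d_i$, and let $S:=\mathbb N\setminus\bigcup_i(y_i,x_i]$. Then $k-N(k)\le d_i$ for $k\le y_i$. In particular, $S$ is infinite.

Take $k_j=0$ for $j<j_1$, and $k_j=k(i,j)$ for $j_i\le j<j_{i+1}$. This sequence is nondecreasing. In the latter range, $k_j\le y_i$ and

$$
k_j-j\le d_i+\kappa d_i-(1-2/m)j+\sqrt j+1\le d_i .
$$

Therefore

$$
X_j\le\frac jm-\frac{k_j}2+\frac{1+\kappa}2d_i\le-\frac{\sqrt j}2,
$$

and the cost is finite. Finally, $N(x_i)\le y_i$, while

$$
\frac{y_i}{j_{i+1}}\to\frac2m,\qquad\frac{x_i}{j_{i+1}}\to\frac2m+\frac{m-2}{m\kappa}.
$$

The covers at scales $2^{-x_i}$ give $\dim_HE_S\le\lim y_i/x_i=\gamma_H$. The local dimension principle then gives $\underline\gamma\le\gamma_H$ at $\eta$-a.e. point of $E$. Theorem 8 supplies both reverse inequalities. ∎

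At $q=\infty$ and $\gamma=\gamma_*$, the term $\sqrt k$ in part (i) cannot simply be dropped, by Proposition 9.

### 5.3 Exact Realization of Profiles

For $0<\gamma<1$, a *$\gamma$-profile* is an increasing bijection $\Psi$ of $[0,1]$ such that, for some $c,C>0$,

$$
2c(t-s)\le\Psi(t)-\Psi(s)\le C(t-s)^\gamma\qquad(0\le s<t\le1).
$$

It is *realized with mass* $p>0$ if there are a score and $\delta_0,h>0$ such that

$$
V(\delta_0+hs)-V(\delta_0)=p\,\Psi(s)\qquad\text{for all }s\in[0,1].
$$

**Theorem 12 (Hölder threshold).** *Let $0<\gamma<1$. If $m\ge3$ and $\gamma>m/(2m-2)$, then every $\gamma$-profile is realized with every mass $p\in(0,1)$. In all other cases, some $\gamma$-profile is not realized with any positive mass.*

*Proof.* Suppose that $m\ge3$ and $\gamma>\gamma_*$. Let $\nu_0=d\Psi$, so that $\nu_0\ge2c\mathcal L^1$ and $c\le1/2$. The set

$$
\mathcal G:=\{g\in L^2[0,1]:0\le g\le c\}
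$$

is convex, and it is compact and metrizable in the weak topology. For $g\in\mathcal G$, the measure $\nu(g):=\nu_0-g\mathcal L^1$ lies in $\mathcal N_c$. With $\tau_j=r_j^{m/\gamma}$,

$$
\sup_{g\in\mathcal G}\mathcal S_\infty(\nu(g),\tau)\le C\sum_jr_j^{\,m-1-m/(2\gamma)}<\infty .
$$

For small $\lambda$, Proposition 10 therefore defines a map $\Phi:\mathcal G\to\mathcal G$ by $\Phi(g):=g_{\nu(g)}|_{[0,1]}$. For $\psi\in C_c(0,1)$,

$$
\int\psi\,\Phi(g)=\int_{\mathbb R^m}\psi(u_{\nu(g)})\,dx-\int\psi\,d\nu(g).
$$

The right side is weakly continuous in $g$, by Proposition 10(i), (iii), and dominated convergence. Hence $\Phi$ is weakly continuous and has a fixed point $g$. On $[0,1]$, the law of $u_{\nu(g)}$ is exactly $\nu(g)+g\mathcal L^1=\nu_0$. Choosing $\lambda$ small enough for Lemma 5 with $\varepsilon=1-p$ completes the realization.

For the converse, take $\Psi(s)=\frac12(s+\sigma_S([0,s]))$. Choose $N(k)=\lfloor\gamma k\rfloor$ if $m\le2$, and $N(k)=\lfloor\gamma_*k\rfloor$ if $m\ge3$ and $\gamma\le\gamma_*$. In both cases, $\Psi$ is a $\gamma$-profile with $\Psi'=1/2$ almost everywhere. A realization would have bounded $V'$ and nonzero $\eta_{\rm sc}$ on $I=(\delta_0,\delta_0+h)$. For $m\le2$, this contradicts Theorem 8(ii). For $m\ge3$, it contradicts Proposition 9, applied to compact subsets of $(\delta_0+hE_S)\cap I$. ∎

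## 6. Learning-Theoretic Consequences

The thresholds depend on the data only through its intrinsic dimension. The ambient dimension, the embedding, and the smooth density do not affect them.

### 6.1 Limits of Increment Laws

*The mass-carrying spectrum is an interval.* Consider all classifiers with $V'\in L^q$. Call $\gamma$ mass-carrying if, for one of them, $\Delta_\delta(t)=t^{\gamma+o(1)}$ on a set of positive nonatomic vulnerable mass. For $m\ge3$, these exponents form exactly the interval $[\gamma_P,1]$. Theorems 8 and 11 settle the exponents below $1$. Absolutely continuous mass gives the exponent $1$, and Lemma 1(ii) excludes larger ones. With bounded $V'$ and three-dimensional data, the interval is $[3/4,1]$, while the lower exponent alone can fall to $2/3$.

*Almost-everywhere laws can miss almost all mass.* After Proposition 3, the recovery formula of Huang (2026, Sec. 4.2) integrates only the coefficient of linear growth. In Theorem 11, that coefficient can be bounded while accounting for at most $2\varepsilon$ of the mass. Bounded coefficients therefore cannot replace the uniformity in thickness used to prove that formula. The examples are not asserted to satisfy Huang's chart assumptions.

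*Above the threshold, the shape is unrestricted.* A local law valid for all Lipschitz scores must allow every profile in the first part of Theorem 12. At and below the threshold, restrictions arise from the semiconcavity of Euclidean distance. Lipschitz regularity of the field alone would impose none, since $x\mapsto\Psi^{-1}(x_1)$ is Lipschitz on the unit cube and has law $d\Psi$.

### 6.2 Relation to Earlier Work

*Robustness curves.* Göpfert et al. (2019) introduced robustness and margin curves and studied their dependence on the norm. Risse et al. (2020) constructed curves with prescribed crossings by choosing a discrete data distribution. Here the smooth data distribution is fixed, and only the classifier varies. The questions about exponents and their contribution to mass come from Huang (2026).

*Parallel volumes.* When mass is ambient Lebesgue measure, the volume of the parallel sets of a compact set is a Kneser function. It is locally Lipschitz and differentiable outside a countable set (Stachó, 1976). Rataj and Winter (2023) characterize the possible exceptional sets in dimensions one and two. Singular continuous growth does not occur in that setting. It appears here because the data has positive codimension.

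*Mass on critical sets.* Critical Cantor sets with large images go back to Whitney (1935). Almgren and Lieb (1989) constructed functions whose critical sets have positive volume and contribute absolutely continuous mass to the law. The related weak Sard property is studied by Alberti et al. (2013), Dribas et al. (2025), and Dribas and Gusev (2026). The nested boxes of Section 5 follow this tradition. The additions here are control of the law on the complement of the Cantor set and its exact correction by a fixed point.

*Sard-type estimates.* Quantitative Sard theorems, such as that of Yomdin (1983), bound the size of the critical values from above. Theorem 8 gives a lower bound for critical values that carry nonatomic mass. We know of no earlier bound of this kind in terms of the integrability of the regular density. The auxiliary techniques are classical, including the density argument in Proposition 3, the segment averaging used for Poincaré inequalities, and the digit-restriction measures.

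## 7. Concluding Remarks

Power laws at almost every budget describe only linear growth. When the derivative of the robustness curve lies in $L^q$ with $q>2$, the remaining nonatomic mass vanishes in data dimensions one and two. In higher dimensions it obeys two different dimension bounds, and both are attained on every smooth data manifold. The exponent $m/(2m-2)$ also marks the exact point above which Hölder profiles can be prescribed freely. The corresponding thresholds for non-Euclidean gauges and for smoother decision boundaries are not determined here.
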